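# Locally Lipschitz Semialgebraic Functions Are Differences of Second Order Cone Representable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real valued function on $\Re^n$ is shown to be locally Lipschitz continuous and semialgebraic if and only if it is the difference of two finite convex functions with second order cone representable epigraphs. Consequently, for every fixed matrix size, the singular values and the matrix valued Fischer-Burmeister function are exact linear images of the optimal solutions of one second order cone program, in which the argument enters only the right hand side. Also, every compact convex semialgebraic set is the Minkowski difference of two compact second order cone representable sets. No bound on the size of these representations is given. In contrast, the Fischer-Burmeister function of matrices of order at least three is not a finite composition of differentiable maps and projections onto second order cones.

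**Keywords:** Fischer-Burmeister function, singular values, second order cone, difference of convex functions, semialgebraic function

**AMS subject classifications:** 90C22, 90C26, 90C33, 14P10, 26B25

## 1 Introduction

Let $\mathcal M_{p,q}$ be the space of real $p\times q$ matrices, $\mathcal S^p$ the space of symmetric matrices of order $p$, and $\mathcal S^p_+$ the positive semidefinite cone. Write $t_+=\max\{t,0\}$, and let
$$\mathcal K:=\{(a,b,c)\in\Re^3 \mid \sqrt{a^2+b^2}\le c\}$$
be the three dimensional second order cone (SOC). A set $S\subseteq\Re^n$ is *SOC representable* if
$$S=\{x \mid Ax+Bw+b\in\mathcal K^N \text{ for some } w\}\tag{1}$$
for suitable $N,A,B,b$. A function $g:\Re^n\to\Re\cup\{+\infty\}$ is SOC representable if its epigraph is. A set is *semialgebraic* if it is a finite union of solution sets of finite systems of polynomial equations and inequalities. A map is semialgebraic if its graph is. SOC representable functions are convex and semialgebraic.

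Up to a linear change of variables, $\mathcal K$ is the hypograph of the scalar Fischer-Burmeister function $a+b-\sqrt{a^2+b^2}$. Sun and Sun [21] study the matrix version
$$\Phi^{\rm sdc}_{\rm FB}(X,Y):=X+Y-\sqrt{X^2+Y^2},\qquad X,Y\in\mathcal S^p,$$
and, more generally, the maps $G^{\rm mat}(A):=g(\sqrt{AA^T})$ on $\mathcal M_{p,q}$ defined by an even scalar function $g$. They prove that $\Phi^{\rm sdc}_{\rm FB}$ is globally Lipschitz continuous and strongly semismooth. They then treat the corresponding SOC functions by expressing them through matrix functions. They also point out that the matrix functions need not be piecewise smooth. This suggests the reverse question: can the nonsmooth matrix functions be generated, exactly, from the scalar function $\sqrt{a^2+b^2}$?

The known results on convex sets point to a negative answer. Fawzi [6] proves that $\mathcal S^3_+$ is not SOC representable, so neither is the largest eigenvalue on $\mathcal S^3$. Averkov [2] shows that $\mathcal S^p_+$ has no representation by smaller semidefinite cones. Helton and Nie [8] conjectured that every convex semialgebraic set has at least a semidefinite representation. This was disproved by Scheiderer [18], and a recent preprint [13] gives counterexamples among hyperbolicity cones. The general positive results need dimension two [19], or smoothness and curvature assumptions [20].

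The purpose of this paper is to prove that one subtraction removes all these obstructions. Theorem 4.4 states that, for $f:\Re^n\to\Re$,
$$f \text{ is locally Lipschitz and semialgebraic}\iff f=g-h \text{ with } g,h \text{ finite and SOC representable}.$$
If $f$ is globally Lipschitz, then $g$ and $h$ can be chosen globally Lipschitz.

To the best of our knowledge, even the weaker assertion that every such $f$ is a difference of convex functions is new. It is known for $C^2$ functions (see Hartman [7]) and for continuous piecewise affine functions [10]. For polynomials, Ahmadi and Hall [1] obtain decompositions whose convexity has algebraic certificates. Since finite convex functions are semismooth, the assertion also implies that locally Lipschitz semialgebraic functions are semismooth, as proved by Bolte, Daniilidis and Lewis [5].

Section 3 develops a calculus for differences of SOC representable functions. Section 4 shows that it reaches every Lipschitz semialgebraic function. The normal form used there combines Jung's method with the regular projections of Mostowski [12] and Parusiński [14]; see [22] for an account of the related Lipschitz geometry. We prove the version that we need. Section 5 gives the consequences for matrix functions and convex sets, and shows that explicit composition cannot replace the optimization problem.

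## 2 Basic Concepts and Properties

### 2.1 SOC representability

We use the following rules from [3, Section 3.3]. SOC representable sets include polyhedra and are closed under finite intersections, products, affine images and affine preimages. The following are SOC representable:

- the Euclidean norm;
- the functions $t_+^r$ for rational $r\ge1$, and $t^r$ on $t>0$ for rational $r<0$;
- the set $\{(r,t,q)\mid r^2\le tq,\ t,q\ge0\}$;
- the set $\{(a,b,p)\mid p\le a^{1-s}b^s,\ a,b\ge0\}$ for rational $0<s<1$.

We also need a standard consequence of conic duality.

**Proposition 2.1** *The support function and the closure of a nonempty SOC representable set are SOC representable. So is the conjugate $g^*$ of a proper SOC representable function $g$.*

**Proof.** In (1), replace $\mathcal K^N$ by its smallest face $\mathcal F$ containing all feasible vectors $Ax+Bw+b$. Some feasible vector lies in the relative interior of $\mathcal F$. By conic duality, the support function satisfies $\delta_S^*(c)\le t$ if and only if
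$$A^T\lambda=-c,\qquad B^T\lambda=0,\qquad b^T\lambda\le t$$
for some $\lambda$ in the dual cone of $\mathcal F$. That cone is a product of copies of $\Re^3$, halfspaces and $\mathcal K$. Hence $\delta_S^*$ is SOC representable. Finally, $g^*(p)=\delta^*_{{\rm epi}\,g}(p,-1)$, and the conjugate of $\delta_S^*$ is the indicator function of ${\rm cl}\,S$. Q.E.D.

### 2.2 Semialgebraic functions

Our general reference is [4]. A Lipschitz semialgebraic function $f$ on $S\subseteq\Re^n$ with constant $L$ has the Lipschitz semialgebraic extension $\inf_{z\in S}\{f(z)+L\|x-z\|\}$.

A *Nash germ* is a convergent real power series at $0$ that is algebraic over the polynomials. Equivalently, it is the germ at $0$ of an analytic semialgebraic function. A *complex Nash germ* has the form $H_1+iH_2$ with $H_1,H_2$ Nash germs. These are exactly the algebraic convergent complex power series. A *unit* is a series with nonzero constant term.

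**Proposition 2.2** *The following results hold:*

(i) (Artin-Mazur; see [4, Section 8.4].) *For every Nash germ $H(x)$ there is a square polynomial system $P(x,w)=0$, with $P(0,0)=0$ and $\partial_wP(0,0)$ nonsingular, whose local solution satisfies $w_1(x)=H(x)-H(0)$.*

(ii) (Abhyankar-Jung; see [15].) *Suppose that a monic polynomial has coefficients that are convergent complex power series in $u_1,\dots,u_n$, and that its discriminant is a monomial times a unit. Then, for some positive integer $q$, all its roots are convergent power series in $u_1^{1/q},\dots,u_n^{1/q}$.*

(iii) (Kurdyka [11]; see [16] for unbounded sets.) *Up to a nowhere dense set, every semialgebraic subset of $\Re^n$ is a finite union of open Lipschitz cells contained in it. A $C^1$ function with bounded gradient on such a cell is Lipschitz there.*

Here an *open Lipschitz cell* is a set which, in suitable orthogonal coordinates, has the form
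$$\{x\mid \varphi_k(x_1,\dots,x_{k-1})<x_k<\psi_k(x_1,\dots,x_{k-1}),\ k=1,\dots,n\}.\tag{2}$$
The functions $\varphi_k<\psi_k$ are defined on the cell given by the first $k-1$ conditions. Each is either Lipschitz and semialgebraic, or identically infinite.

### 2.3 Germs along an ultrafilter

Let $\alpha$ be an ultrafilter in the Boolean algebra of semialgebraic subsets of $\Re^n$. We call $\alpha$ *generic* if all its members have nonempty interior. For generic $\alpha$, identify two semialgebraic functions when they agree on a member of $\alpha$. The resulting germs form a real closed field $F$, namely the real closure of $\Re(x_1,\dots,x_n)$ for the ordering defined by $\alpha$ [4, Chapter 7]. An inequality holds in $F$ exactly when it holds pointwise on some member of $\alpha$.

For $a,b\in F$ we write

- $a\lesssim b$ if $|a|\le C|b|$ for some real $C$;
- $a\ll b$ if $|a|\le\varepsilon|b|$ for all real $\varepsilon>0$;
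- $a\asymp b$ if $a\lesssim b\lesssim a$.

An element $a$ is *bounded* if $a\lesssim1$ and *infinitesimal* if $a\ll1$. A bounded element is the sum of a real number ${\rm st}(a)$ and an infinitesimal.

Semialgebraic functions are analytic outside a nowhere dense semialgebraic set, so the partial derivatives $\partial/\partial x_j$ act on $F$. More generally, every transcendence basis $y_1,\dots,y_n$ of $F$ over $\Re$ defines derivations $\partial/\partial y_j$ that obey the chain rule. If $\partial w/\partial y_n=0$, then $w$ is algebraic over $\Re(y_1,\dots,y_{n-1})$, as one sees by differentiating its minimal polynomial.

## 3 Differences of SOC Representable Functions

Let $\mathcal C$ be the class of finite, globally Lipschitz, SOC representable functions, and let $\mathcal D:=\mathcal C-\mathcal C$. For each number of variables, $\mathcal D$ is a vector space containing the affine functions. A function is *of class $\mathcal D$ on $S$* if it agrees on $S$ with a member of $\mathcal D$.

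Part (ii) of the next lemma adapts Hartman's composition theorem [7].

**Lemma 3.1** *The following results hold:*

(i) *Suppose that $g$ is SOC representable and has a subgradient of norm at most $L$ at each point of $S\neq\emptyset$. Then $g$ agrees on $S$ with a member of $\mathcal C$ with Lipschitz constant $L$.*

(ii) *If $g,f_1,\dots,f_m\in\mathcal D$, then $g(f_1,\dots,f_m)\in\mathcal D$. In particular, $\mathcal D$ is closed under finite maxima and minima.*

(iii) *If $g\in\mathcal D$ and $R>0$, then $t\,g(x/t)$ is of class $\mathcal D$ on $\{(t,x)\mid t>0,\ \|x\|\le Rt\}$.*

**Proof.** (i) By the subgradient inequality, $\inf_z\{g(z)+L\|x-z\|\}$ is finite and agrees with $g$ on $S$. It has Lipschitz constant $L$. Its epigraph is the closure of a projection of an SOC representable set, so Proposition 2.1 applies.

(ii) We may assume that $g\in\mathcal C$, with Lipschitz constant $L$. The function
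$$G(u,v):=g(u-v)+L\sum_j(u_j+v_j)$$
belongs to $\mathcal C$ and is nondecreasing in every variable. Write $f_j=a_j-b_j$ with $a_j,b_j\in\mathcal C$. Then $G(a(x),b(x))\le t$ if and only if $G(u,v)\le t$ for some $u\ge a(x)$ and $v\ge b(x)$. Hence $G(a,b)\in\mathcal C$, and $g(f)=G(a,b)-L\sum_j(a_j+b_j)\in\mathcal D$.

(iii) Again let $g\in\mathcal C$. For $t>0$, the function $t\,g(x/t)$ equals the support function of $\{(-r,p)\mid r\ge g^*(p)\}$, which is SOC representable. For $p\in\partial g(x/t)$ it has the subgradient $(g(x/t)-p^Tx/t,\ p)$. These vectors are bounded on the given set, so (i) applies. Q.E.D.

The next lemma represents an implicit function by means of an order preserving contraction.

**Lemma 3.2** *Every Nash germ $H$ is of class $\mathcal D$ on a neighborhood of $0$.*

**Proof.** Take the system in Proposition 2.2(i), with $w\in\Re^k$. Multiply it by $\partial_wP(0,0)^{-1}$ and subtract a linear function of $x$ from $w$. The system becomes $w=q(x,w)$, where all terms of the polynomial map $q$ have degree at least two. The germ $H$ is an affine function of $x$ and the local solution $w(x)$.

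Each $q_j$ is a linear combination of powers $\ell^d=\ell_+^d+(-1)^d(-\ell)_+^d$ of linear forms, with $d\ge2$. Put $\varepsilon=1/(8k)$. By Lemma 3.1(i), $q_j=a_j-b_j$ near $0$, where $a_j,b_j\in\mathcal C$ vanish at $0$ and have Lipschitz constant $\varepsilon$.

For $z=(u,v)\in\Re^{2k}$ define
$$T_x(z):=\big(a(x,u-v),\ b(x,u-v)\big)+\varepsilon\Big(\sum_{l=1}^{2k}z_l\Big)(1,\dots,1).$$
The map $T_x$ preserves the componentwise order. In the maximum norm it has Lipschitz constant at most $4k\varepsilon=1/2$. Its unique fixed point $z(x)=(u(x),v(x))$ is therefore globally Lipschitz in $x$, and $z(0)=0$.

If $z\ge T_x(z)$, then iterating $T_x$ gives $z\ge z(x)$. Consequently,
$$z_l(x)\le t\iff\text{there is } z \text{ with } z\ge T_x(z)\text{ and } z_l\le t.$$
The condition on the right is SOC representable in $(x,t)$, so every $z_l(\cdot)$ belongs to $\mathcal C$. For small $x$, the vector $u(x)-v(x)$ is a small solution of $w=q(x,w)$, and hence equals $w(x)$. Q.E.D.

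**Lemma 3.3** *Let $r\ge1$ and $0<s<1$ be rational. The following functions of positive variables are of class $\mathcal D$ on the indicated sets:*

(i) $ab/c$ *on* $\{a\le c,\ b\le c\}$;

(ii) $c\,(a/c)^r$ *on* $\{a\le c\}$;

(iii) $a\,(b/c)^s$ *on* $\{b\le a\le c,\ a(b/c)^s\le b\}$.

**Proof.** By Lemma 3.1(iii), we may set $c=1$. Parts (i) and (ii) then follow from Lemma 3.1(i) and $4ab=(a+b)^2-(a-b)^2$.

For (iii), define for $j=1,2$
$$G_j(a,b):=\frac{(ja-a^{1-s}b^s)_+^2}{a^{1-s}},\qquad a>0,\ b\ge0.$$
Set $G_j(0,b)=0$ for $b\ge0$, and $G_j=+\infty$ elsewhere. Then $G_j(a,b)\le t$ if and only if $a,b,t\ge0$ and there are $p,q,\rho\ge0$ with
$$p\le a^{1-s}b^s,\qquad q\le a^{1-s},\qquad \rho\ge ja-p,\qquad \rho^2\le tq.$$
So $G_j$ is SOC representable.

On the set in (iii), $\tau:=(b/a)^s\le1$ and $G_j=a^{1+s}(j-\tau)^2$. There $G_j$ is differentiable, with
$$|\partial_aG_j|\le12a^s\le12,\qquad |\partial_bG_j|\le4ab^s/b\le4 .$$
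On the same set, $2ab^s=G_1-G_2+3a^{1+s}$. Lemma 3.1(i) completes the proof. Q.E.D.

Now fix a generic ultrafilter, and let $D\subseteq F$ be the set of germs of members of $\mathcal D$. Elements of $D$ have bounded partial derivatives. By Lemma 3.1(ii), if $G$ is of class $\mathcal D$ on a semialgebraic set and $w\in D^m$ satisfies the conditions defining that set, then $G(w)\in D$.

A *monomial* in positive elements $y_1,\dots,y_k$ of $F$ is a product $y_1^{\gamma_1}\cdots y_k^{\gamma_k}$ with rational exponents of arbitrary signs.

**Proposition 3.4** *Let $y_1\ge\dots\ge y_k>0$ belong to $D$, and let $\mu\le1$ be a monomial in them. Then $y_k\mu\in D$.*

**Proof.** We use induction on $k$. For $k=1$, write $\mu=y_1^\beta$. One of the functions $\pm t^{1+\beta}$ agrees on $t>0$ with an SOC representable function. Its derivative is bounded where $t^\beta\le1$, so Lemma 3.1(i) applies.

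For $k\ge2$, put $b=y_k$ and $c=y_{k-1}$, and write $\mu=(b/c)^\beta\nu$ with $\nu$ a monomial in $y_1,\dots,y_{k-1}$. Since $\mu\le1$ and $b\le c$, we have $\nu\le1$ whenever $\beta\le0$. There are four cases.

*Case 1: $\beta\ge0$ and $\nu\le1$.* By induction $c\nu\in D$, and by Lemma 3.3(ii) $c(b/c)^{1+\beta}\in D$. Both are at most $c$, and their product divided by $c$ is $b\mu$. Apply Lemma 3.3(i).

*Case 2: $\beta>0$ and $\nu>1$.* By induction $e:=c\nu^{-1/\beta}\in D$. Since $\mu=(b/e)^\beta$, we have $b\le e$. Apply Lemma 3.3(ii) to $b\mu=e(b/e)^{1+\beta}$.

*Case 3: $\beta\le-1$.* Again $e:=c\nu^{-1/\beta}\in D$. Now $e\le b$, and Lemma 3.3(ii) applies to $b\mu=b(e/b)^{-\beta}$.

*Case 4: $-1<\beta<0$.* Put $s=1+\beta$ and $a=c\nu\in D$. Then $a\le c$ and $b\mu=a(b/c)^s\le b$. If $b\le a$, apply Lemma 3.3(iii). If $a<b$, then $a$ and $c(b/c)^{1+s}$ are elements of $D$ not exceeding $b$. Their product divided by $b$ is $b\mu$, so Lemma 3.3(i) applies. Q.E.D.

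## 4 Lipschitz Semialgebraic Functions

Fix a generic ultrafilter $\alpha$ on $\Re^n$, with field of germs $F$. A *chart* is a tuple of positive elements
$$y_k=\pm(\ell_k-\theta_k),\qquad k=1,\dots,n,\tag{3}$$
where $\ell_1,\dots,\ell_n$ is a basis of the real linear forms in $x$, and each $\theta_k\in F$ is algebraic over $\Re(\ell_1,\dots,\ell_{k-1})$ and has bounded partial derivatives. A chart is a transcendence basis of $F$.

Let $\mathcal N(y)$ be the ring of all elements $H(\mu_1,\dots,\mu_m)$, where $m$ is arbitrary, $H$ is a Nash germ, and the $\mu_j$ are infinitesimal monomials in $y$. An element of $F$ is *normal* if it is a monomial times such an element with $H(0)\neq0$. Allowing complex Nash germs defines the *complex normal* elements of $F[i]$. A complex normal element that lies in $F$ is normal, as one sees by taking real parts.

**Lemma 4.1** *Let $y$ be a chart with $y_k\not\asymp1$ for some $k$, and let finitely many monomials in $y$ be given. There are algebraically independent infinitesimal monomials $u_1,\dots,u_n$ such that each given monomial equals $u^m$ for some $m\in\mathbb Z^n$, with $m\ge0$ if that monomial is infinitesimal.*

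**Proof.** Let $\mu_0$ be the smallest of the $y_k^{\pm1}$. List $\mu_0$, the elements $\mu_0^2y_k$, and the given infinitesimal monomials. All are infinitesimal, and their exponent vectors span $\mathbb Q^n$. We shorten the list while keeping these properties and without shrinking the cone generated by the exponent vectors.

Suppose that the list has more than $n$ members. After replacing members by positive rational powers, we have a relation
$$\prod_{l\in I}\mu_l=\prod_{j\in J}\mu_j$$
with $I,J$ disjoint. Both sets are nonempty, since a product of infinitesimals is not $1$. If one side has a single factor, delete that member.

Otherwise, let $\mu_j$ be the largest factor in the relation, say with $j\in J$. Replace each $\mu_l$, $l\in I$, by $\mu_l\mu_j^{-1/|I|}$. This is at most $\mu_j^{1/2}$, hence infinitesimal. The cone does not shrink, and $\mu_j$ disappears from the relation. After finitely many repetitions, a member can be deleted.

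We end with $n$ members whose exponent vectors are linearly independent, so that these members are algebraically independent. Taking suitable roots of them makes all required exponents integral. Q.E.D.

For $u$ as in Lemma 4.1, *evaluation at $u$ is injective on complex Nash germs*. Indeed, a nonzero germ divides a nonzero polynomial, namely the constant term of its minimal equation, and that polynomial does not vanish at $u$. Identities between such expressions in $F[i]$ are therefore identities of series.

The next lemma is a form of the regular projection theorem [12, 14].

**Lemma 4.2** *Let $\Delta\in\Re[x]$ be nonconstant. After a real linear change of variables, the leading coefficient of $\Delta$ in $x_n$ is constant, and all roots of $\Delta$ as a polynomial in $x_n$ have bounded partial derivatives. Here the roots lie in $F'[i]$, where $F'$ is the real closure of $\Re(x_1,\dots,x_{n-1})$ in $F$.*

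**Proof.** We may assume that $\Delta$ is squarefree, of degree $d$. Write
$$\Delta(x+\lambda v)=\sum_{k=0}^dp_k(x,v)\lambda^k,$$
and let $\delta(x,v)$ be the discriminant in $\lambda$. Let $\mathcal P$ consist of the nonzero polynomials among $\delta,p_0,\dots,p_d$. It contains $\delta$, $p_0$ and $p_d$.

Regard each $A\in\mathcal P$ as an element of $F[v]$. Divide it by a coefficient of largest absolute value and apply ${\rm st}$ to the coefficients. This gives a nonzero real polynomial in $v$. Fix $v\in\Re^n$ at which none of these finitely many polynomials vanishes.

Then $A(x,v+h)/A(x,v)$ is a polynomial in $h$ with bounded coefficients and constant term $1$. Hence there are $S\in\alpha$ and a real $\varepsilon>0$ such that
$$\left|\frac{A(x,v+h)}{A(x,v)}-1\right|\le\frac12\qquad\text{for all } A\in\mathcal P,\ x\in S,\ h\in\mathbb C^n,\ \|h\|<\varepsilon.\tag{4}$$

Fix $x\in S$. By (4), the roots $\lambda(h)$ of $\Delta(x+\lambda(v+h))=0$ are simple, nonzero and holomorphic on the ball $\|h\|<\varepsilon$. At a root, the largest of the terms $|p_k\lambda^k|$ is at most $d$ times the second largest. By (4), $\log|\lambda(h)|$ is therefore within $\log(3d)$ of one of the numbers
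$$\frac1{k-j}\log\left|\frac{p_j(x,v)}{p_k(x,v)}\right|,\qquad j<k,\quad p_j,p_k\in\mathcal P .$$
The range of $\log|\lambda(\cdot)|$ is an interval, so its length is bounded in terms of $d$ alone. Cauchy's estimate gives $\|\nabla\lambda(0)\|\le C|\lambda(0)|$, with $C$ independent of $x\in S$.

Differentiating the equation for $\lambda(h)$ at $h=0$ yields $\lambda\nabla\Delta+(v^T\nabla\Delta)\nabla\lambda=0$. Thus
$$\|\nabla\Delta\|\le C\,|v^T\nabla\Delta|$$
at every complex zero of $\Delta$ of the form $x+\lambda v$ with $x\in S$.

Choose coordinates in which $v$ is the last basis vector. The leading coefficient of $\Delta$ in $x_n$ is then the nonzero constant $p_d$. Each root $\zeta$ satisfies $|\partial_j\zeta|=|\partial_j\Delta/\partial_n\Delta|\lesssim1$. Q.E.D.

**Proposition 4.3** *Let $W$ be a finite set of nonzero elements of $F$, and let $B$ be a finite set of bounded elements of $F$. There is a chart $y$ such that*

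(i) *every element of $W$ is normal;*

(ii) *every element of $B$, and every $\partial x_j/\partial y_k$, belongs to $\mathcal N(y)$;*

(iii) *$y_n\not\asymp1$ if $n\ge1$.*

**Proof.** A normal infinitesimal element lies in $\mathcal N(y)$. So the assertion on $B$ follows from (i) once the nonzero elements $b-{\rm st}(b)$, $b\in B$, are added to $W$. We use induction on $n$, the case $n=0$ being trivial. We may assume that $W\ne\emptyset$.

*Step 1: the last coordinate.* Choose a nonconstant $a\in\Re[x]$ such that $aw$ is integral over $\Re[x]$ for every $w\in W$. Let $P\in\Re[x][T]$ be the product of the distinct minimal polynomials of these elements. It is monic and squarefree, and $P(x,0)\ne0$. Apply Lemma 4.2 to
$$\Delta:=a\cdot P(x,0)\cdot{\rm disc}_TP,$$
and call the new variables $x$ again. Let $\zeta_j\in F'[i]$ be the roots of $\Delta$. Let $V\subseteq F'$ be the real span of $1$ and all ${\rm Re}\,\zeta_j$ and ${\rm Im}\,\zeta_j$. Elements of $V$ have bounded partial derivatives.

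Nonzero elements from different $\asymp$-classes are linearly independent over $\Re$. Since $V$ is finite dimensional, the nonzero elements $x_n-\theta$, $\theta\in V$, fall into finitely many classes. Choose $\theta$ giving the smallest class, and set $y_n:=|x_n-\theta|$.

No $v\in V$ satisfies $v\asymp y_n$. Otherwise, with $c={\rm st}((x_n-\theta)/v)$, we would have $x_n-\theta-cv\ll y_n$. In particular $y_n\not\asymp1$, and $\rho_j:=|\theta-\zeta_j|$ satisfies
$$\rho_j\ll y_n\quad\text{or}\quad y_n\ll\rho_j.\tag{5}$$

*Step 2: the other coordinates.* The field $F'$ is the field of germs of the projection of $\alpha$ to $\Re^{n-1}$. By induction, it has a chart $y'$ with these properties:

- the nonzero elements among $x_1,\dots,x_{n-1}$, $\theta$ and the $\rho_j$ are normal;
- the real and imaginary parts of $(\theta-\zeta_j)/\rho_j$ lie in $\mathcal N(y')$ whenever $\rho_j\ne0$;
- all $\partial\theta/\partial x_j$ and $\partial x_j/\partial y_k$, $j,k<n$, lie in $\mathcal N(y')$.

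Then $y=(y',y_n)$ is a chart. Since $x_n=\theta\pm y_n$, the chain rule shows that every $\partial x_j/\partial y_k$ lies in $\mathcal N(y)$.

*Step 3: normality.* Each $\theta-\zeta_j$ is zero or complex normal. By (5), each
$$x_n-\zeta_j=\pm y_n+(\theta-\zeta_j)$$
is complex normal: factor out the larger summand. The polynomials $a$, $P(x,0)$ and ${\rm disc}_TP$ are constants times products of such factors, so they are normal. Also, each $x_j$ is a sum of at most two normal elements.

Apply Lemma 4.1 to all monomials in these expressions. The coefficients of $P$ become Nash germs in $u$ divided by powers of $u_1\cdots u_n$. Let $\mu$ be a sufficiently high power of $u_1\cdots u_n$. Then
$$\widetilde P(T):=\mu^{\deg P}P(x,T/\mu)$$
is monic with Nash coefficients in $u$. Its discriminant and its constant term are monomials times units.

By Proposition 2.2(ii), the roots of $\widetilde P$ are convergent series in $u^{1/q}$. They are algebraic, so they are complex Nash germs. Their product is a monomial times a unit, so each of them is a monomial times a unit. For $w\in W$, the element $\mu aw$ is a root of $\widetilde P$. Hence $w$ is normal. Q.E.D.

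We can now prove the main result.

**Theorem 4.4** *Let $f:\Re^n\to\Re$. The following results hold:*

(i) *$f$ is globally Lipschitz and semialgebraic if and only if $f=g-h$ with $g,h$ finite, globally Lipschitz and SOC representable;*

(ii) *$f$ is locally Lipschitz and semialgebraic if and only if $f=g-h$ with $g,h$ finite and SOC representable.*

**Proof.** The "if" parts hold because finite SOC representable functions are semialgebraic and convex, hence locally Lipschitz.

(i) We use induction on $n$, the case $n=0$ being trivial. Let $f$ be globally Lipschitz and semialgebraic on $\Re^n$. In Steps 1 and 2, we fix a generic ultrafilter.

*Step 1: germs depending on fewer variables.* We claim the following.

$(*)$ Let $z_1,\dots,z_k\in D$ be algebraically independent, with $k<n$. If $w\in F$ is algebraic over $\Re(z)$ and all $\partial w/\partial z_j$ are bounded, then $w\in D$.

Write $w=G(z)$ with $G$ semialgebraic on $\Re^k$. For some real $C$, the germ $z$ takes values in the set where $G$ is locally $C^1$ and $\|\nabla G\|<C$. By algebraic independence, $z$ avoids every nowhere dense semialgebraic set. So it takes values in one of the cells given by Proposition 2.2(iii). On that cell $G$ is Lipschitz, and a Lipschitz semialgebraic extension belongs to $\mathcal D$ by induction. Lemma 3.1(ii) proves $(*)$.

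In particular, the elements $\theta_k$ in (3), and hence the coordinates of every chart, belong to $D$.

*Step 2: the germ of $f$ belongs to $D$.* We may assume that this germ is nonzero. Apply Proposition 4.3 with $W=\{f\}$ and $B=\{\partial f/\partial x_1,\dots,\partial f/\partial x_n\}$. By the chain rule, every $\partial f/\partial y_k$ lies in $\mathcal N(y)$. Renumber the coordinates so that $y_1\ge\dots\ge y_n$.

By Lemma 4.1, we can write
$$f=u^{-\kappa}A(u)=\sum_mc_mu^m,\qquad y_n=u^\omega,\qquad \frac{\partial f}{\partial y_n}=E(u),$$
with Nash germs $A,E$ and $\kappa,\omega\in\mathbb Z^n$. Increasing $\kappa$, we may assume that $\kappa+\omega\ge0$.

Let $\beta_j$ be the exponent of $y_n$ in $u_j$. Computing $y_n\,\partial f/\partial y_n$ in two ways gives the identity of series
$$\sum_m(\beta^Tm)\,c_mu^m=u^\omega E(u).$$
Therefore
$$c_m\neq0\ \text{ and }\ \beta^Tm\ne0\quad\Longrightarrow\quad m\ge\omega\ \text{ componentwise}.\tag{6}$$

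Define
$$H(u):=\sum_{m\ge\omega}c_mu^{m-\omega}.$$
This is a Nash germ, because it is obtained from $A$ by applying the operation $A\mapsto(A-A|_{u_j=0})/u_j$ exactly $\kappa_j+\omega_j$ times for each $j$.

By Proposition 3.4, $y_nu_j\in D$ for every $j$. Lemmas 3.2 and 3.1 now give
$$y_nH(u)=y_n\,H\!\left(\frac{y_nu_1}{y_n},\dots,\frac{y_nu_n}{y_n}\right)\in D .$$

Put $f_0:=f-y_nH(u)$. By (6), every term of its series has $\beta^Tm=0$. Thus $\partial f_0/\partial y_n=0$, and $f_0$ is algebraic over $\Re(y_1,\dots,y_{n-1})$. Since $f_0$ is the germ of a Lipschitz function and the $\partial x_j/\partial y_k$ are bounded, all $\partial f_0/\partial y_k$ are bounded. By $(*)$, $f_0\in D$. Hence $f\in D$.

*Step 3: finitely many pieces.* Call a semialgebraic set *good* if $f$ is of class $\mathcal D$ on it. Suppose that no finite union of good sets is dense. Then the complements of the good sets and of the nowhere dense semialgebraic sets have the finite intersection property. An ultrafilter containing them is generic and contains no good set. This contradicts Step 2.

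By Proposition 2.2(iii), there are therefore open Lipschitz cells $S_1,\dots,S_r$ whose closures cover $\Re^n$, and functions $f_1,\dots,f_r\in\mathcal D$, with $f=f_j$ on ${\rm cl}\,S_j$.

*Step 4: gluing.* Write $S_j$ in the form (2). Extend its finite bounds $\varphi_k,\psi_k$ to Lipschitz semialgebraic functions on $\Re^{k-1}$. These belong to $\mathcal D$ by induction. Omitting the infinite bounds, set
$$d_j(x):=\sum_{k=1}^n\big[(\varphi_k(x_1,\dots,x_{k-1})-x_k)_++(x_k-\psi_k(x_1,\dots,x_{k-1}))_+\big].$$
Then $d_j\in\mathcal D$, and $d_j=0$ on ${\rm cl}\,S_j$.

Given $x$, define $\tilde x_1,\dots,\tilde x_n$ successively by projecting $x_k$ onto the closed interval between $\varphi_k(\tilde x_1,\dots,\tilde x_{k-1})$ and $\psi_k(\tilde x_1,\dots,\tilde x_{k-1})$. Then $\tilde x\in{\rm cl}\,S_j$ and
$$|x_k-\tilde x_k|\le d_j(x)+L\sum_{l<k}|x_l-\tilde x_l|,$$
where $L$ is a common Lipschitz constant of the bounds. So ${\rm dist}(x,S_j)$ is at most a constant times $d_j(x)$.

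Since $f-f_j$ is Lipschitz and vanishes on $S_j$, there is $C$ with $|f-f_j|\le Cd_j$ on $\Re^n$ for all $j$. At each point, some $d_j$ vanishes. Hence
$$f=\min_{1\le j\le r}\,(f_j+Cd_j)\in\mathcal D .$$

(ii) The maximum of $|f|$ and the Lipschitz constant of $f$ on the ball of radius $R$ are semialgebraic functions of $R$, so they grow at most polynomially. Thus $f/\eta$ is globally Lipschitz for $\eta(x)=(1+\|x\|^2)^M$ with a large integer $M$.

By (i), $f/\eta=g-h$ with $g,h\in\mathcal C$. Adding the same multiple of $1+\|x\|$ to both, we may assume that $g,h\ge0$. Then
$$2f=\big[(\eta+g)^2+h^2\big]-\big[(\eta+h)^2+g^2\big].$$
Both brackets are SOC representable, because positive integer powers of nonnegative SOC representable functions are. Q.E.D.

## 5 Matrix Functions and Convex Sets

### 5.1 Exact evaluation by one second order cone program

The next result is the semialgebraic counterpart of a theorem of Hempel, Goulart and Lygeros [9] on piecewise affine maps and linear programs. The passage from the decomposition to the program follows their idea.

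**Corollary 5.1** *Let $G:\Re^n\to\Re^m$ be locally Lipschitz and semialgebraic. There are an integer $N$, matrices $A,B,E$ and vectors $b,c$, all independent of $x$, such that for every $x\in\Re^n$ the program*
$$\begin{array}{ll}\text{minimize}&c^Tw\\ \text{subject to}&Ax+Bw+b\in\mathcal K^N\end{array}$$
*has an optimal solution, and every optimal solution satisfies $Ew=G(x)$. For any fixed dimensions, this applies to*

(i) *the singular values of a matrix and the eigenvalues of a symmetric matrix;*

(ii) *the map $G^{\rm mat}$, when $g$ is even, locally Lipschitz and semialgebraic;*

(iii) *the matrix valued Fischer-Burmeister function $\Phi^{\rm sdc}_{\rm FB}$;*

(iv) *the projection onto any nonempty closed convex semialgebraic set.*

**Proof.** Write $G_j=g_j-h_j$ as in Theorem 4.4(ii). Minimize $\sum_j(s_j+t_j)$ subject to $s_j\ge g_j(x)$ and $t_j\ge h_j(x)$, with these constraints written in the form (1). The minimum is attained, and $s-t=G(x)$ at every optimal solution.

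The listed maps are semialgebraic by the Tarski-Seidenberg theorem. Lipschitz continuity is classical for (i) and (iv). For (ii) and (iii), the required Lipschitz properties are Theorem 3.4(iv) and Corollary 3.5(i) of [21]. Q.E.D.

The Helton-Nie conjecture becomes true for compact sets, even with second order cones, once a summand is allowed.

**Corollary 5.2** *A nonempty compact convex set $K\subseteq\Re^n$ is semialgebraic if and only if there are nonempty compact SOC representable sets $K_1,K_2$ with*
$$K+K_1=K_2 .$$

**Proof.** If such sets exist, then $K=\{x\mid x+K_1\subseteq K_2\}$ is semialgebraic.

Conversely, let $K$ be semialgebraic. Its support function is globally Lipschitz and semialgebraic, so $\delta_K^*=g-h$ with $g,h\in\mathcal C$. Put $K_2:={\rm cl}\,{\rm dom}\,g^*$ and $K_1:={\rm cl}\,{\rm dom}\,h^*$. These sets are compact because $g,h$ are Lipschitz, and SOC representable by Proposition 2.1.

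By [17, Theorem 13.3], $g(tc)/t\to\delta^*_{K_2}(c)$ and $h(tc)/t\to\delta^*_{K_1}(c)$ as $t\to\infty$. Since $\delta_K^*$ is positively homogeneous, $\delta_K^*+\delta_{K_1}^*=\delta_{K_2}^*$. Q.E.D.

For example, let $K$ be the feasible set of a semidefinite program, assumed nonempty and compact. For every linear objective, the optimal value over $K$ is the difference of the optimal values of two second order cone programs with the fixed feasible sets $K_2$ and $K_1$. For almost every objective, the three maximizers are unique, and the maximizer over $K$ is the difference of the other two.

### 5.2 Explicit compositions

Let $k\ge2$. Call a semialgebraic map $G$ *$k$-solvable* if the following holds for every real closed field $R\supseteq\Re$ and every point $a$ over $R$: the coordinates of $G(a)$ lie in a subfield of $R$ obtained from $\Re(a)$ by finitely many extensions of degree at most $k$.

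This class contains the linear maps. It is closed under composition and under applying maps to separate blocks of variables. The projections and Fischer-Burmeister functions associated with second order cones of any dimension are $2$-solvable, since their formulas use only square roots [21, Section 4].

If $A$ has at most $k$ rows or at most $k$ columns, then its singular values and $\sqrt{AA^T}$ are $k$-solvable functions of $A$. To see this, adjoin the eigenvalues of the smaller of $AA^T$ and $A^TA$, adjoin their square roots, and use polynomial interpolation.

**Theorem 5.3** *Let $p>k\ge2$ and $(p,k)\neq(4,3)$. On no neighborhood of the origin is $|X|:=\sqrt{X^2}$, $X\in\mathcal S^p$, a finite composition of differentiable maps and locally Lipschitz $k$-solvable maps. The same holds for $\Phi^{\rm sdc}_{\rm FB}$ on $\mathcal S^p\times\mathcal S^p$.*

**Proof.** Since $\Phi^{\rm sdc}_{\rm FB}(X,0)=X-|X|$, it suffices to treat $|X|$.

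We first show that, at a real point $a$, the directional derivative $G'(a;\cdot)$ of a locally Lipschitz $k$-solvable map is $k$-solvable. It exists because bounded semialgebraic functions of one variable have one sided limits.

Let $h$ be a vector over $R$. Work in the real closure of $R(t)$, where $t>0$ is smaller than every positive element of $R$. The elements bounded by elements of $R$ form a valuation ring with residue field $R$. By the transfer principle, $(G(a+th)-G(a))/t$ has residue $G'(a;h)$. This quotient lies in a tower over $\Re(h,t)$ with steps of degree at most $k$. Passing to residue fields does not increase degrees, and the residue field of $\Re(h,t)$ is $\Re(h)$. This proves the claim.

Suppose now that $|X|$ is a composition as in the statement. It equals its own directional derivative at $0$. By the chain rule for Hadamard directional derivatives and the claim, $|X|$ is $k$-solvable.

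Let $(\lambda,Q)$ be the coordinate functions on $\Re^p\times SO(p)$. Order the function field of this variety so that $\lambda_1>0>\lambda_2,\dots,\lambda_p$, and let $R$ be its real closure. Put $X=Q\,{\rm diag}(\lambda)\,Q^T$. We can permute the $\lambda_j$ together with the columns of $Q$, changing the sign of one column if necessary. This gives automorphisms of the function field that fix $X$. Hence the characteristic polynomial of $X$ has the full symmetric group $\mathfrak S_p$ as its Galois group over $\Re(X)$.

On the other hand, $\lambda_1=({\rm tr}\,X+{\rm tr}\,|X|)/2$ lies in a tower over $\Re(X)$ with steps of degree at most $k$. The Galois group of the normal closure of this tower has $\mathfrak S_p$ as a quotient. Its composition factors are quotients of subgroups of $\mathfrak S_k$, so their orders divide $k!$.

For $p\ge5$, the group $\mathfrak S_p$ has a composition factor of order $p!/2>k!$. For $p\in\{3,4\}$ and $k=2$, it has one of order $3$. Both cases give a contradiction. Q.E.D.

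The excluded pair is a true exception. Since $\mathfrak S_4$ has composition factors of orders $2$ and $3$ only, $|X|$ is $3$-solvable on $\mathcal S^4$.

## 6 Conclusions

We identified the locally Lipschitz semialgebraic functions on $\Re^n$ with the differences of finite SOC representable functions. Thus the cone of the scalar Fischer-Burmeister function plays, for this class, the role that the half line plays for continuous piecewise affine functions. In particular, one second order cone program evaluates the matrix valued Fischer-Burmeister function of any fixed order exactly. For order at least three, no finite composition of differentiable maps and SOC projections does so.

The proof gives no bound on the number of cones. It therefore does not yield an efficient reduction of semidefinite programming to second order cone programming. How this number must grow with $p$ for $\Phi^{\rm sdc}_{\rm FB}$, or for the largest singular value, is left open.
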